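# A One-Identity Proof of the Optimal Filter for Robust Linear Image Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training is used to make image reconstruction less sensitive to perturbed measurements. For a linear network and normalized data, Raj, Bresler and Li found that the min-max solution is a pseudo-inverse whose largest singular values are capped at a common level. We prove their theorem by completing a square. The worst-case loss equals a constant plus two sums of nonnegative terms, and every term vanishes at the capped pseudo-inverse. The only tool needed is the singular value decomposition (SVD) of the measurement matrix. The proof covers every shape and rank, specifies how many singular values are capped, and identifies all minimizers.

## 1. Introduction

Small, deliberately chosen perturbations can badly degrade the output of a learned image reconstruction method (Antun et al., 2019). Such a method estimates a signal $x\in\mathbb R^n$ from measurements $y=Ax$, where $A\in\mathbb R^{m\times n}$. Following adversarial training for classifiers (Madry et al., 2018), Raj, Bresler and Li (2020) proposed training against perturbations of $y$. Their Theorem 1 solves the resulting game for a linear network $B$, when one perturbation is shared by all signals. Their proof takes an SVD of the unknown $B$ and optimizes its factors in turn, using a convex relaxation and a matrix Lagrange multiplier.

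We know of no other published proof of that theorem. The closest general result is due to Yu and Schuurmans (2011, Theorem 4 and Remark 3). Under a simultaneous diagonalization assumption, they show that a regularized approximation problem in unitarily invariant norms has a solution that is diagonal in the singular bases. Deng, Li and Zhang (2026) develop reductions of this kind further. Optimal linear inverses for other objectives appear in Chung and Chung (2016) and Segert (2024). Krainovic et al. (2023) and Burger et al. (2025) study a different game, in which the perturbation may depend on the signal.

In this paper, we replace the optimization by a single algebraic identity. The idea behind it is classical in robust filtering: a minimax estimator can be certified by exhibiting a least favorable noise distribution (Verdú and Poor, 1984; Kassam and Poor, 1985). Our weights have the familiar water-filling form (Cover and Thomas, 2006), and capping the gain of an inverse filter is also an old device (Lim, 1990). The contribution is the explicit certificate for this game and the short proof it gives. None of the cited results is used in that proof.

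## 2. Proposed Method

### 2.1 Adversarial Training

Fix a weight $\lambda\ge0$ and a radius $\epsilon\ge0$. For a linear network $B\in\mathbb R^{n\times m}$, the training problem of Raj et al. is

$$
\min_B\ \max_{\|\delta\|\le\epsilon}\ \mathbb E_x\Big[\|BAx-x\|^2+\lambda\|B(Ax+\delta)-x\|^2\Big]. \tag{1}
$$

Vectors carry the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms of a matrix.

### 2.2 Problem Formulation

For normalized data, the inner maximum in (1) equals $(1+\lambda)J(B)$, where

$$
J(B)=\|BA-I\|_F^2+h\|B\|_2^2,\qquad h=\frac{\lambda}{1+\lambda}\,\epsilon^2. \tag{2}
$$

This first step is the same as in Raj et al., and we rederive it in the appendix. The difficulty is that $\|B\|_2$ couples all directions. The existing approaches deal with this by first aligning the singular vectors of $B$ with those of $A$:

1. Raj et al. write $A=USV^T$ and $B=MQP^T$. They optimize over $M$, and then maximize a ratio over the orthogonal matrix $U^TP$. The first stage needs further justification, because its conclusion $M=V$ does not hold for every fixed $P$ and $Q$. For example, if $U=V=S=Q=I$, the best choice is $M=P$.
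2. One can instead obtain a diagonal minimizer from the theorem of Yu and Schuurmans. After that theorem has been proved, a nonsmooth vector problem remains to be solved, and non-diagonal minimizers remain to be excluded.

### 2.3 Splitting the Penalty

We avoid the alignment step altogether. Let $u_i$ be the left singular vectors of $A$ and $S_i$ its singular values. For any weights $w_i\ge0$ with sum $h$,

$$
h\|B\|_2^2\ \ge\ \sum_i w_i\|Bu_i\|^2 .
$$

The right side is the penalty imposed by an attacker who picks a singular direction at random. Against that attacker the problem separates into one quadratic for each vector $Bu_i$, and the best gain in direction $i$ is the Wiener gain $S_i/(S_i^2+w_i)$. The inequality is tight when all attacked directions share the largest gain. This requirement suggests the weights used in the proof.

## 3. Theoretical Analysis

The following is Theorem 1 of Raj et al., with the multiplicity and the set of minimizers made explicit. We write $k$ and $p$ for the indices called $m$ and $n$ in their statement. We set aside $A=0$, for which $B=0$ is plainly optimal.

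**Theorem 1.** *Assume $\mathbb E(x)=0$ and $\operatorname{cov}(x)=I$. Let $A\neq0$ have the thin SVD $A=USV^T$, with singular values $0\le S_1\le\dots\le S_p$, where $p=\min(m,n)$. Let $k$ be the largest $j\in\{1,\dots,p\}$ such that*

$$
\sum_{i=1}^{j}S_i(S_j-S_i)\le h. \tag{3}
$$

*Then (1) is solved by $B_*=VQU^T$, where*

$$
Q=\operatorname{diag}\Big(\underbrace{q,\dots,q}_{k},\ \frac1{S_{k+1}},\dots,\frac1{S_p}\Big),
\qquad
q=\frac{\sum_{i=1}^kS_i}{\sum_{i=1}^kS_i^2+h}. \tag{4}
$$

*The largest entry of $Q$ is $q$, with multiplicity exactly $k$. If $A$ has full row rank, $B_*$ is the only solution. In general, $B$ is a solution if and only if $BA=B_*A$ and, when $h>0$, $\|B\|_2=q$.*

*Proof.* See Appendix A.

Rule (3) shows how the conditioning of $A$ affects the filter. Consider the example $A=\operatorname{diag}(1,r)$ of Raj et al., with $0<r<1$. Then

$$
B_*=
\begin{cases}
\operatorname{diag}\Big(1,\ \dfrac{r}{r^2+h}\Big), & h<r(1-r),\\[2ex]
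\dfrac{1+r}{1+r^2+h}\,I, & h\ge r(1-r).
\end{cases}
$$

The first line is the filter displayed in their paper, which damps only the weak direction. When $r\to0$ with $h>0$ fixed, the second line applies instead, and both directions are damped.

## 4. Examples

### 4.1 A Square Measurement Matrix

Take $A=\operatorname{diag}(1,2,5)$ and $h=4$. The sums in (3) are $0$, $1$ and $10$, so $k=2$ and $B_*=\operatorname{diag}(\frac13,\frac13,\frac15)$. The weights in the proof are $(2,2,0)$. Direct evaluation gives $J(B_*)=\frac49+\frac19+\frac49=1$, which agrees with the constant $3-(\frac13+\frac23+1)$ in identity (7) below.

### 4.2 A Redundant Measurement

Append a zero row to the same $A$. Then

$$
B=\begin{bmatrix}1/3&0&0&0\\0&1/3&0&0\\0&0&1/5&c\end{bmatrix}
$$

has the same product $BA$ and the same norm $\|B\|_2=\frac13$ for every $|c|\le\frac4{15}$, so all these matrices are optimal. Uniqueness can therefore fail without full row rank, and the original theorem must then be read as describing one optimal network.

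## 5. Conclusions

The capped pseudo-inverse of Raj, Bresler and Li is certified by dividing the attack budget among the weak singular directions and completing a square. One identity gives existence, optimality and the full set of minimizers, without derivatives, convex duality or an SVD of the unknown network. Like the original theorem, the result concerns linear networks and a perturbation shared by all signals.

## A. Appendix

***Proof of Theorem 1.*** Write $u_i$ and $v_i$ for the columns of $U$ and $V$, and $Q_i$ for the diagonal entries of $Q$.

**The loss.** The error $BAx-x$ has mean zero, so its cross term with $B\delta$ has expectation zero. Since $\mathbb E(xx^T)=I$, the expectation in (1) is $(1+\lambda)\|BA-I\|_F^2+\lambda\|B\delta\|^2$. Its maximum over $\delta$ is $(1+\lambda)J(B)$.

Put $b_i=Bu_i$. Then $BA=\sum_iS_ib_iv_i^T$ with orthonormal $v_i$. Expanding $\|BA-I\|_F^2=n+\|BA\|_F^2-2\operatorname{tr}(BA)$ gives

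$$
J(B)=n+\sum_{i=1}^p\big(S_i^2\|b_i\|^2-2S_i\,v_i^Tb_i\big)+h\|B\|_2^2. \tag{5}
$$

**The weights.** The first index $j$ with $S_j>0$ satisfies (3), so $S_k>0$ and $q>0$. By (4), the strictly increasing function $t\mapsto\sum_{i\le k}S_i(t-S_i)$ equals $h$ at $t=1/q$. By the choice of $k$, it is at most $h$ at $S_k$ and exceeds $h$ at $S_{k+1}$ (read $S_{p+1}=\infty$). Hence

$$
S_k\le 1/q<S_{k+1}.
$$

So $q$ is the largest entry of $Q$, with multiplicity exactly $k$, and the numbers $w_i=S_i(1/Q_i-S_i)$ satisfy

$$
w_i\ge0,\qquad w_i=0\ \text{ for } i>k,\qquad \sum_{i=1}^k w_i=h. \tag{6}
$$

**The identity.** Add and subtract $\sum_iw_i\|b_i\|^2$ in (5), and complete the square using $S_i^2+w_i=S_i/Q_i$. For every $B$, this gives

$$
\boxed{\;J(B)=\Big(n-\sum_{i=1}^pS_iQ_i\Big)+\sum_{i=1}^p\frac{S_i}{Q_i}\,\|b_i-Q_iv_i\|^2+\sum_{i=1}^kw_i\big(\|B\|_2^2-\|b_i\|^2\big).\;} \tag{7}
$$

The first bracket does not depend on $B$. Every term of the two remaining sums is nonnegative, because $\|b_i\|\le\|B\|_2$. At $B=B_*$ all these terms vanish, since then $b_i=Q_iv_i$ for all $i$, and $\|b_i\|=q=\|B_*\|_2$ for $i\le k$. Thus $B_*$ is optimal.

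It follows that $B$ is optimal exactly when both sums vanish. The first vanishes exactly when $b_i=Q_iv_i$ for every $i$ with $S_i>0$, that is, when $BA=B_*A$. In that case $\|b_i\|=q$ whenever $w_i>0$, so the second sum equals $h(\|B\|_2^2-q^2)$. This is the stated description of the solutions. If $A$ has full row rank, $BA=B_*A$ forces $B=B_*$. ∎

## References

- Antun, V., Renna, F., Poon, C., Adcock, B., and Hansen, A. C. On instabilities of deep learning in image reconstruction: Does AI come at a cost? arXiv:1902.05300, 2019.
- Burger, M., Kabri, S., Kutyniok, G., Lee, Y., and Weigand, L. Explainable learning based regularization of inverse problems. arXiv:2512.08758, 2025.
- Chung, J. and Chung, M. Optimal regularized inverse matrices for inverse problems. arXiv:1603.05867, 2016.
- Cover, T. M. and Thomas, J. A. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- Deng, S., Li, X., and Zhang, Y. Exact low-dimensional reformulations for regularized spectral approximation. arXiv:2608.27052, 2026.
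- Kassam, S. A. and Poor, H. V. Robust techniques for signal processing: A survey. *Proceedings of the IEEE*, 73(3), 1985.
- Krainovic, A., Soltanolkotabi, M., and Heckel, R. Learning provably robust estimators for inverse problems via jittering. arXiv:2307.12822, 2023.
- Lim, J. S. *Two-Dimensional Signal and Image Processing*. Prentice Hall, 1990.
- Madry, A., Makelov, A., Schmidt, L., Tsipras, D., and Vladu, A. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- Raj, A., Bresler, Y., and Li, B. Improving robustness of deep-learning-based image reconstruction. *ICML*, 2020. arXiv:2002.11821.
- Segert, S. Flat minima in linear estimation and an extended Gauss Markov theorem. *ICLR*, 2024. arXiv:2311.11093.
- Verdú, S. and Poor, H. V. On minimax robustness: A general approach and applications. *IEEE Transactions on Information Theory*, 30(2), 1984.
- Yu, Y.-L. and Schuurmans, D. Rank/norm regularization with closed-form solutions: Application to subspace clustering. *UAI*, 2011. arXiv:1202.3772.
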